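\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\title{Exact and Approximate Multiple Targeting on Trees\\ and Bounded-Treewidth Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strategic agents with opposite fixed opinions compete over an undirected network of $N$ averaging agents. One of them adds $k$ links so as to maximize the average limit opinion. Bini, Frasca, Ravazzi and Dabbene solved this problem on unweighted trees when each strategic agent has one link. For larger budgets, the available methods on trees are enumeration and the greedy $(1-1/e)$-approximation.
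We prove three results. First, on an unweighted tree where the opponent's single link is the only one already placed, an exact optimum for any budget $k$ can be found in time $N^{O(\sqrt k+\log N)}$. Second, on graphs of bounded treewidth, with any budget and any links already placed, the gain in average opinion admits a fully polynomial approximation scheme. For polynomially bounded weight ranges, it obtains a fraction $1-\eps$ of the optimal gain with $N(\eps^{-1}\log N)^{O(1)}$ arithmetic operations. Third, if the opponent may have many links, exact optimization is NP-hard on unweighted trees of radius four, and it has no $N^{o(k)}$ algorithm there under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In DeGroot's model \cite{degroot}, agents repeatedly average the opinions of their neighbors. If two strategic agents hold the fixed opinions $-1$ and $+1$, the limit opinions are the voltages of an electrical network \cite{vassio}. A strategic agent can move these voltages either by converting some agents outright (internal influence) or by linking herself to them (external influence). This paper concerns external influence against a fixed opponent.

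The usual approach rests on submodularity \cite{mai,yi,zhou}, by which greedy selection obtains a fraction $1-1/e$ of the best possible gain. Bini, Frasca, Ravazzi and Dabbene \cite{bini} proposed to use the structure of the graph as well. Their main theorem \cite[Theorem~2]{bini} says that a local search finds the best \emph{single} target on an unweighted tree, against an opponent with a \emph{single} link. For several targets on trees and tree-like graphs, they give heuristics supported by simulations.

We give guarantees for every budget $k$, where $N$ is the number of regular agents.
\begin{itemize}
\item Under the other hypotheses of \cite[Theorem~2]{bini} (an unweighted tree, one opponent link, no other initial link), an exact optimum can be found in time $N^{O(\sqrt k+\log N)}$. This is subexponential in $N$ for all $k$. On such trees of height $O(\log N)$ the time is $N^{O(\log N)}$ (Theorem~\ref{thm:exact}).
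\item On weighted undirected graphs of bounded treewidth, with arbitrary initial links, the factor $1-1/e$ can be replaced by $1-\eps$. For fixed $\eps$ and polynomially bounded weight ranges, the number of operations is nearly linear in $N$ and independent of $k$ (Theorem~\ref{thm:scheme}).
\item Against an arbitrary opponent, exact optimization is NP-hard on unweighted trees of radius four. Under the Exponential Time Hypothesis (ETH), it cannot be done there in time $N^{o(k)}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:model} defines the Optimal Targeting Problem (OTP) and reviews earlier methods. Section~\ref{sec:exact} gives the exact algorithm, Section~\ref{sec:scheme} the approximation scheme, and Section~\ref{sec:hard} the hardness result. Section~\ref{sec:end} states what remains open.

\paragraph{Notation}
We write $\one$ for the all-ones vector and $\one_X$ for the indicator vector of a set $X$. The symbols $\|\cdot\|_1$ and $\|\cdot\|$ stand for the $1$-norm of a vector and the spectral norm of a matrix. A graph is \emph{unweighted} if all its edge weights equal $1$. A \emph{tree decomposition} of a graph is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one. The \emph{treewidth} is the least possible width, so trees have treewidth one.

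\section{OTP and known solutions}\label{sec:model}

\subsection{Model of competition}
The $N\ge2$ regular agents form a connected undirected graph $\G=(\R,\mathcal E,W)$ with Laplacian $L$. The edge weights lie in $[1/\omega,\omega]$ for an integer $\omega\ge1$. The strategic agent $\boxminus$ has opinion $-1$ and is linked to a nonempty set $\A^-\subseteq\R$. The strategic agent $\boxplus$ has opinion $+1$, is already linked to $\A^{(0)}\subseteq \R$, and adds links to a set of \emph{targets} $\A\subseteq\R\setminus\A^{(0)}$. As in \cite{bini}, all these links have weight $1$. Put
\[
M_\A=L+\diag(\one_{\A^-}+\one_{\A^{(0)}}+\one_\A).
\]
This matrix is positive definite, and its inverse has positive entries. Under repeated weighted averaging, the regular opinions converge to the solution $\bar x^\A$ of $M_\A\bar x=\one_{\A^{(0)}}+\one_\A-\one_{\A^-}$. We work with
\[
u^\A=\tfrac12(\one-\bar x^\A)=M_\A^{-1}\one_{\A^-}\in(0,1]^\R ,
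\]
the voltage when $\boxminus$ is held at $1$ and $\boxplus$ at $0$. For $\A'\subseteq\A$, subtracting the two linear systems gives
\begin{equation}\label{eq:res}
u^{\A'}-u^\A=M_\A^{-1}\diag(\one_{\A\setminus\A'})\,u^{\A'}=M_{\A'}^{-1}\diag(\one_{\A\setminus\A'})\,u^{\A}.
\end{equation}
Thus each new target strictly lowers every voltage. We also have
\begin{equation}\label{eq:green}
(M_\A^{-1})_{vv}\ge\frac1{(M_\A)_{vv}}\ge\frac1{2N\omega},\qquad (M_\A^{-1})_{xv}\le(M_\A^{-1})_{vv}\le N\omega .
\end{equation}
The upper bounds follow from the maximum principle and from the fact that $(M_\A^{-1})_{vv}$ is the effective resistance from $v$ to the set of strategic agents.

\subsection{Optimal Targeting Problem}
\begin{problem}[OTP]
Given $\G$, $\A^-$, $\A^{(0)}$ and $k$, find $\A\subseteq\R\setminus\A^{(0)}$ with $|\A|\le k$ that maximizes
\[
F_+(\A)=\tfrac1N\one^\top\bar x^\A=1-\tfrac2N\one^\top u^\A .
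\]
\end{problem}
We denote the optimum by $F^\star$ and assume $1\le k<N-|\A^{(0)}|$, since the other cases are trivial. By \eqref{eq:res}, optimal sets have exactly $k$ elements. As $F_+$ can have either sign, approximation ratios refer to the \emph{gain} $F_+(\A)-F_+(\emptyset)$.

Enumeration solves OTP in time $N^{k+O(1)}$. Explicit formulas are known for complete graphs \cite{bini} and for one link per strategic agent \cite{yi}. The gain is monotone and submodular, so greedy selection has ratio $1-1/e$ \cite{mai,yi,zhou}, with an instance-dependent refinement in \cite{mai}. Zhou and Zhang \cite{zhou} obtain $1-1/e-\eps$ in time $\widetilde O(k|\mathcal E|\eps^{-2})$ on unweighted graphs, for candidates whose opinions are bounded away from $+1$. NP-hardness is known for internal influence on general graphs \cite{yi,boyd}. We know of no earlier approximation scheme or hardness result for OTP on trees.

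Several of our tools have precedents. The counting of polygon vertices in Section~\ref{sec:exact} follows the style of parametric optimization \cite{gusfield}; see also \cite{bhathena} for trees. Gaspers and Lau \cite{gaspers} derive a subexponential algorithm for a different tree problem from the structure of its optimal solutions. The closest precedent of Section~\ref{sec:scheme} is due to Mahalanabis and \v Stefankovi\v c \cite{ms}. They round precision matrices entrywise along a shallow tree decomposition in order to select observations in a Gaussian free field, in time $N^{O(w^3)}$ at treewidth $w$ and fixed accuracy. We borrow that design. The nearly linear bound comes from Proposition~\ref{prop:stable}, an estimate similar in spirit to the localization of electrical flows \cite{srs,ggns}, which we prove directly.

\section{OTP: Electrical analogy and exact solution on trees}\label{sec:exact}

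In this section $\G$ is an unweighted tree, $\A^-=\{s\}$ and $\A^{(0)}=\emptyset$. We show that an optimal set can be assembled in few rounds, and that each round needs to keep only the vertices of some convex polygons.

\subsection{Electrical description of subtrees}
Root the tree at $s$, and regard $\boxminus$, with voltage $1$, as the parent of $s$. Order the children of each node arbitrarily. Let $T_v$ consist of $v$ and its descendants. A \emph{piece} is the union of the sets $T_c$ over one or more consecutive children $c$ of a common parent $p$. There are at most $N^2$ pieces, and $\R=T_s$ is one of them.

A piece $X$ is attached only to $p$ and to the grounded agent $\boxplus$, so its voltages are proportional to $u_p$. Write $\alpha u_p$ for their sum and $gu_p$ for the current from $p$ into $X$. The point
\[
\pi_X(\A\cap X)=(\alpha,g)\in[0,\infty)^2
\]
depends only on $\A\cap X$. OTP asks to minimize the first coordinate of $\pi_\R(\A)$.

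The points of sibling subtrees add. Let $v$ have parent $p$, let $(\alpha,g)$ be the sum of the points of the subtrees of its children, and let $a=\one_\A(v)$. Kirchhoff's law $u_p-u_v=(a+g)u_v$ gives
\begin{equation}\label{eq:rec}
\frac{u_p}{u_v}=1+a+g,\qquad \pi_{T_v}(\A\cap T_v)=\Bigl(\frac{1+\alpha}{1+a+g},\ \frac{a+g}{1+a+g}\Bigr).
\end{equation}
The second coordinate of the point of a single subtree is therefore less than $1$, and it is $0$ if the subtree has no target. Hence
\begin{equation}\label{eq:ratio}
1+a\le\frac{u_p}{u_v}\le1+a+\bigl|\{c\text{ child of }v:\ T_c\cap\A\neq\emptyset\}\bigr| .
\end{equation}

\subsection{Structure of optimal sets}
Fix $\A$. A set of nodes is \emph{uniform} if it is contained in $\A$ or disjoint from $\A$. A node $v$ is \emph{mixed} if $T_v$ is not uniform. A \emph{mixed path} is a sequence $v_1,\dots,v_m$ of mixed nodes, each a child of the previous one. Its \emph{slices} are $S_i=T_{v_i}\setminus T_{v_{i+1}}$ for $i<m$, and $S_m=T_{v_m}$.

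An interval of indices is \emph{admissible} if it has one element or if the union of its slices is uniform. Subintervals of admissible intervals are admissible. The \emph{cost} of a mixed path is the least number of admissible intervals that partition $\{1,\dots,m\}$. Let $D(v)$ be the largest cost of a mixed path starting at $v$, with $D(v)=0$ if $v$ is not mixed. Let $\ell$ be the least integer with $2^\ell>2N^4$.

\begin{proposition}[Few changes along a branch]\label{prop:structure}
If $\A$ is optimal, then $D(s)\le4\sqrt k+6\ell+3$.
\end{proposition}
\begin{proof}
Write $u=u^\A$, and let $\theta$ be the largest voltage at a node outside $\A$. By \eqref{eq:res} and \eqref{eq:green}, removing a target $x$ raises the sum of the voltages by at most $N^2u_x$. Then adding a node outside $\A$ that had voltage $\theta$ lowers the sum by at least $\theta/(2N)$. Optimality gives $u_x\ge\theta/(2N^3)$ for all $x\in\A$. Voltages do not increase away from the root, so
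\begin{equation}\label{eq:floor}
u_v\ge\theta/(2N^3)\quad\text{for every mixed }v.
\end{equation}
Take a mixed path $s=v_1,\dots,v_m$. Let $v_1,\dots,v_h$ be its nodes of voltage greater than $\theta$, where $h=0$ is allowed.

\emph{Indices $i\le h$.} These nodes are all targets, so $u_{v_i}>2^{h-i}\theta$ by \eqref{eq:ratio}. Suppose that $S_i\not\subseteq\A$. Let $v_i=x_0,x_1,\dots,x_b$ be the path to a nearest node of $S_i\setminus\A$. Let $n_t$ count the targets in $T_{x_t}\setminus T_{x_{t+1}}$ for $1\le t<b$, and let $n_b$ count those in $T_{x_b}$. These sets are disjoint and lie in $S_i$. For $t<b$ we have $n_t\ge1$, and \eqref{eq:ratio} gives $u_{x_{t-1}}/u_{x_t}\le2+n_t\le3^{n_t}$. For $t=b$ the ratio is at most $1+n_b\le3^{n_b}$. Multiplying,
\[
3^{|\A\cap S_i|}\ge u_{v_i}/u_{x_b}>2^{h-i},\qquad\text{so}\qquad|\A\cap S_i|\ge(h-i)/2 .
\]
If $r$ of the slices $S_1,\dots,S_h$ are not contained in $\A$, it follows that $k\ge r(r-1)/4$, whence $r\le2\sqrt k+1$. These $r$ indices and the gaps around them partition $\{1,\dots,h\}$ into at most $2r+1\le4\sqrt k+3$ admissible intervals.

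\emph{Indices $i>h$.} If $m\le h+2\ell$, use singletons. Otherwise, some $v_i$ with $h+\ell<i\le h+2\ell$ is not a target. Indeed, $\ell$ targets there would give $u_{v_{h+2\ell}}\le2^{-\ell}\theta$, contrary to \eqref{eq:floor}. We claim that $T'=T_{v_{i+1}}$ contains fewer than $2\ell$ targets. If not, then
\[
\A'=(\A\setminus T')\cup\{v_{h+1},\dots,v_i\}
\]
has at most $k$ elements.

Seen from $\R\setminus T'$, the subtree $T'$ is a conductance from $v_i$ to ground. This conductance is less than $1$ under $\A$ and equals $0$ under $\A'$. But $\A'$ has a new unit link at $v_i$. So, on $\R\setminus T'$, passing from $\A$ to $\A'$ adds a nonnegative diagonal matrix to the reduced linear system. As in \eqref{eq:res}, we get $u^{\A'}\le u$ on $\R\setminus T'$. On $T'$ the new voltage is constant, and by \eqref{eq:ratio} its value is
\[
u^{\A'}_{v_i}\le2^{-(i-h-1)}u^{\A'}_{v_{h+1}}\le2^{-\ell}\theta .
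\]
Its sum over $T'$ is at most $N2^{-\ell}\theta<\theta/(2N^3)\le u_{v_{i+1}}$. Thus $\A'$ is strictly better than $\A$, a contradiction.

Now use at most $2\ell$ singletons for $h+1,\dots,i$. Fewer than $2\ell$ later slices meet $\A$, so $4\ell$ admissible intervals cover the remaining indices.
\end{proof}

We next turn this bound into a bound on the number of assembly rounds. For each piece $X$ put $\B_0(X)=\{\emptyset,X\}$. Let $\B_{d+1}(X)$ consist of the members of $\B_d(X)$ and the following sets.
\begin{itemize}
\item \emph{Split:} $B_1\cup B_2$, where $X$ is the disjoint union of two pieces $X_1,X_2$ with the same parent, and $B_i\in\B_d(X_i)$.
\item \emph{Extension:} $B$ and $B\cup(X\setminus Y)$, where $Y\subsetneq X$ is a piece and $B\in\B_d(Y)$.
\end{itemize}
Let $\rho(X)$ be the least $d$ such that $\A\cap X\in\B_d(X)$.

\begin{proposition}[Assembly in few rounds]\label{prop:rounds}
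For every $\A$ and every node $v$, we have $\rho(T_v)\le3D(v)+2\log_2|T_v|$.
\end{proposition}
\begin{proof}
We use induction on $|T_v|$. If $v$ is not mixed, then $\rho(T_v)=0$. Let $v$ be mixed, and call a mixed proper descendant $x$ of $v$ an \emph{exit} if $T_v\setminus T_x$ is uniform. Consider an admissible partition of a mixed path from $v$. If its first interval has at least two indices, that interval is not the whole path, and the next node is an exit.

Suppose that an exit exists, and let $x$ be a deepest one. Take a mixed path from $x$ of cost $D(x)$ and prolong it upward to $v$. In any admissible partition, the first interval ends before $x$, as otherwise there would be a deeper exit. Hence $D(v)\ge D(x)+1$. One extension gives $\rho(T_v)\le\rho(T_x)+1$, and the bound follows.

Suppose that there is no exit. Then the first interval is always a singleton, so every child $c$ of $v$ has $D(c)\le D':=D(v)-1$. We claim that each piece $X$ with parent $v$ satisfies
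\[
\rho(X)\le3D'+2+2\log_2|X| .
\]
Write $X$ as a consecutive union $X_1\cup T_c\cup X_2$, where $X_1$ and $X_2$ are empty or are pieces of size at most $|X|/2$. Each nonempty part has $\rho\le3D'+2\log_2|X|$. For $T_c$ this is the main induction hypothesis, and for $X_1,X_2$ it follows by induction on $|X|$. At most two splits now prove the claim. Apply it to $X=T_v\setminus\{v\}$ and finish with one extension.
\end{proof}

\subsection{The exact algorithm}
Let $P_d(X,j)$ be the convex hull of the points $\pi_X(B)$ with $B\in\B_d(X)$ and $|B|=j$. Algorithm~\ref{alg:exact} stores one such set $B$ for each vertex of this polygon.

\begin{algorithm}[h]\caption{Polygon Targeting Algorithm}\label{alg:exact}
\begin{algorithmic}
\REQUIRE unweighted tree, opponent's target $s$, budget $k$
\STATE let $h_s$ be the height of the tree rooted at $s$
\STATE $d^\star=\lceil3\min\{4\sqrt k+6\ell+3,\ h_s+1\}+2\log_2N\rceil$
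\STATE for each piece $X$, store $\emptyset$ and $X$
\FOR{$d=1,\dots,d^\star$}
\STATE form all splits and extensions of the sets stored in round $d-1$
\STATE for each $(X,j)$, take the hull of the points of the old and new sets of size $j$
\STATE keep one set for each vertex of each hull
\ENDFOR
\RETURN a set stored for $(\R,k)$ whose point has the least first coordinate
\end{algorithmic}
\end{algorithm}

\begin{theorem}[OTP over trees with one opponent link]\label{thm:exact}
Let $\G$ be an unweighted tree, $\A^-=\{s\}$ and $\A^{(0)}=\emptyset$. For every budget $k$, Algorithm~\ref{alg:exact} solves OTP exactly in time
\[
N^{O(\log N+\min\{\sqrt k,\,h_s\})}.
\]
\end{theorem}
\begin{proof}
We first check by induction that the stored points are the vertices of $P_d(X,j)$. A split with prescribed pieces and cardinalities produces points whose hull is the Minkowski sum $P_d(X_1,j_1)+P_d(X_2,j_2)$. Its vertices are sums of vertices. For an extension, the targets in $X\setminus Y$ are fixed. Then $\pi_X$ is obtained from $\pi_Y$ by composing translations by nonnegative vectors and maps of the form \eqref{eq:rec}. Each of these maps preserves the nonnegative quadrant and is linear-fractional with a positive denominator there. So it sends segments onto segments, and it sends a polygon onto the hull of the images of its vertices. Discarding the other points therefore changes no later hull.

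By Propositions~\ref{prop:structure} and~\ref{prop:rounds} and the trivial bound $D(s)\le h_s+1$, every optimal set belongs to $\B_{d^\star}(\R)$. The first coordinate attains its minimum over $P_{d^\star}(\R,k)$ at a vertex. Hence the output is optimal.

Let $V_d$ be the largest number of vertices of a polygon of round $d$, so $V_0=1$. The Minkowski sum of two such planar polygons has at most $2V_d$ vertices. Each pair $(X,j)$ has at most $N(N+1)$ kinds of split and $2N^2$ kinds of extension. Thus
\[
V_{d+1}\le\bigl(1+2N(N+1)+2N^2\bigr)V_d\le6N^2V_d .
\]
The coordinates come from integer linear systems of size at most $N$, and have $O(N\log N)$ bits. The total time is $N^{O(d^\star)}$.
\end{proof}

\section{OTP: Approximation on tree-like graphs}\label{sec:scheme}

We now allow weights, arbitrary sets $\A^-$ and $\A^{(0)}$, and any graph of bounded treewidth. Parts of the graph will be replaced by small equivalent circuits with rounded parameters. The main point is that a coarse rounding suffices.

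\subsection{Stability of electrical circuits}
A \emph{circuit} on a finite set $U$ is a list $C=(c,\kappa,m,q,\gamma)$ of nonnegative \emph{coordinates}. There is one $c_{ij}$ for each unordered pair in $U$, one each of $\kappa_i,m_i,q_i$ for each $i\in U$, and a scalar $\gamma$. Let $M$ be the Laplacian of $c$ plus $\diag(\kappa)$. If $M$ is invertible, its inverse is nonnegative, and we put
\[
\val(C)=\gamma+m^\top M^{-1}q,\qquad\beta(C)=\|m\|_1\|q\|_1\|M^{-1}\| .
\]
For $U=\emptyset$ these numbers are $\gamma$ and $0$. Circuits are added coordinatewise, with missing coordinates read as zero.

To \emph{eliminate} a node $v$ with $M_{vv}>0$, delete it and make the updates
\[
c_{ij}\leftarrow c_{ij}+\frac{c_{iv}c_{jv}}{M_{vv}},\qquad f_i\leftarrow f_i+\frac{c_{iv}f_v}{M_{vv}}\quad(f=\kappa,m,q),\qquad\gamma\leftarrow\gamma+\frac{m_vq_v}{M_{vv}} .
\]
The new matrix is the Schur complement of $M$, so its inverse is a principal submatrix of $M^{-1}$. Elimination preserves $\val$. It does not increase $\|M^{-1}\|$, $\|m\|_1$, $\|q\|_1$ or any diagonal entry of $M$. It also commutes with adding a circuit that does not involve $v$.

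\begin{proposition}[Logarithmic sensitivity]\label{prop:stable}
Let $C$ be a circuit with invertible $M$. Obtain $C'$ by multiplying each coordinate by its own factor in $[e^{-\delta},1]$. If $B\ge e^\delta\beta(C)$ and $0<\tau\le B$, then
\[
\Bigl|\ln\frac{\val(C')+\tau}{\val(C)+\tau}\Bigr|\le\delta\Bigl(3+\ln\frac B\tau\Bigr).
\]
\end{proposition}
\begin{proof}
For any circuit with invertible $M$, put $z=M^{-1}m$, $y=M^{-1}q$ and $J=m^\top y=q^\top z$. We first prove that
\begin{equation}\label{eq:abs}
\sum_{\{i,j\}}c_{ij}|z_i-z_j|\,|y_i-y_j|+\sum_i\kappa_iz_iy_i\le J+J\ln(\beta/J),
\end{equation}
where the right side is read as $0$ if $J=0$. By continuity we may assume that $m$ and $q$, and hence $z$ and $y$, are positive. Without the absolute values, the left side equals $z^\top My=J$. So it suffices to show that the negative terms have total size at most $\frac12J\ln(\beta/J)$.

For a pair $\{i,j\}$ put $X=z_iy_j$ and $Y=z_jy_i$. Then
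\[
-(z_i-z_j)(y_i-y_j)\le(\sqrt X-\sqrt Y)^2\le\tfrac14(X-Y)\ln(X/Y).
\]
The first inequality is $z_iy_i+z_jy_j\ge2\sqrt{XY}$. The second follows from $\ln t\ge2(t-1)/(t+1)$ for $t\ge1$. With $\phi_i=\ln(z_i/y_i)$, four times the total size of the negative terms is thus at most
\begin{align*}
\sum_{\{i,j\}}c_{ij}(z_iy_j-z_jy_i)(\phi_i-\phi_j)
&=\sum_i\phi_i\bigl(y_i(Mz)_i-z_i(My)_i\bigr)\\
&=\sum_im_iy_i\ln\frac{z_i}{y_i}+\sum_iq_iz_i\ln\frac{y_i}{z_i}\\
&\le J\ln\frac{m^\top z}J+J\ln\frac{q^\top y}J\ \le\ 2J\ln\frac\beta J .
\end{align*}
The last line uses Jensen's inequality and $(m^\top z)(q^\top y)\le\beta^2$. This proves \eqref{eq:abs}.

For $t\in[0,1]$, define $C(t)$ by raising each multiplying factor to the power $t$. Since $M(t)\succeq e^{-\delta}M$, we have $\beta(C(t))\le B$. The derivative of $\val(C(t))$ is $\dot\gamma+\dot m^\top y+z^\top\dot q-z^\top\dot My$. Using \eqref{eq:abs} for $C(t)$, and then $J\ln(\tau/J)\le\tau$, we get
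\[
\Bigl|\frac d{dt}\val(C(t))\Bigr|\le\delta\Bigl(\gamma+3J+J\ln\frac BJ\Bigr)\le\delta\Bigl(3+\ln\frac B\tau\Bigr)\bigl(\val(C(t))+\tau\bigr).
\]
Integration over $t$ completes the proof.
\end{proof}

\subsection{The approximation scheme}
We use the following result \cite{bodlaender,bh}. For fixed $w$ and a graph of treewidth at most $w$, one can compute in $O(N)$ time a rooted binary tree decomposition with $n_b=O(N)$ bags, height $h=O(\log N)$, and bags of size at most $p=3w+3$.

Denote the bags by $X_t$. Let $I_t\subseteq X_t$ be the set of nodes whose highest bag is $X_t$. These sets partition $\R$. Assign each edge to one bag that contains it. For $\eps\in(0,1)$ put
\[
Z=2pn_b\omega\ge2N\omega,\qquad\tau=\frac1Z,\qquad\eta=\frac\eps{16Z^8},\qquad\delta=\frac\eps{32(h+1)\lceil3+\ln(3Z^5)\rceil}.
\]
Let $\bar q=u^\emptyset/\max_{v\notin\A^{(0)}}u^\emptyset_v$. By \eqref{eq:res}, the gain of $\A$ is a fixed positive multiple of
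\begin{equation}\label{eq:H}
H(\A)=\one^\top M_\A^{-1}\diag(\one_\A)\,\bar q .
\end{equation}
Let $H^\star$ be its maximum over $|\A|\le k$. From \eqref{eq:green} we get $\|M_\A^{-1}\|\le Z^2$ and $H(\A)\le Z^3/2$. Targeting a node with $\bar q_v=1$ shows that $H^\star\ge\tau$.

For $S\subseteq I_t\setminus\A^{(0)}$, define a circuit $E_t(S)$ on $X_t$ as follows. Give the edges assigned to $t$ their weights. For $v\in I_t$ set
\[
\kappa_v=(\one_{\A^-}+\one_{\A^{(0)}}+\one_S)_v,\qquad m_v=1,\qquad q_v=\one_S(v)\bar q_v .
\]
Set all other coordinates to zero, and finally add $\eta$ to every coordinate.

The \emph{signature} $\sigma_t(\A)$ is a circuit on $X_t\setminus I_t$, defined from the leaves upward. Add $E_t(\A\cap I_t)$ to the signatures of the children of $t$, eliminate $I_t$, and round each coordinate down to the grid $\{\eta(1+\delta)^j:j=0,1,\dots\}$. Every coordinate is at least $\eta$, so rounding multiplies it by a factor in $[e^{-\delta},1]$. The signature of the root is a single number, which we call $\widehat H(\A)$.

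\begin{proposition}[Accuracy and range of signatures]\label{prop:sign}
All coordinates of all signatures lie in $[\eta,2Z^3]$. If $|\A|\le k$, then $|\widehat H(\A)-H(\A)|\le\eps H^\star/2$.
\end{proposition}
\begin{proof}
For $0\le j\le h+1$ put
\[
C_j=\sum_{\mathrm{depth}(t)<j}E_t(\A\cap I_t)+\sum_{\mathrm{depth}(t)=j}\sigma_t(\A).
\]
Then $\val(C_0)=\widehat H(\A)$. Without the terms $\eta$, the circuit $C_{h+1}$ would have matrix $M_\A$ and value $H(\A)$. These terms add a positive semidefinite matrix of norm at most $\eta Z$ to $M_\A$, so they change its inverse by at most $\eta Z^5$ in norm. They add at most $\eta Z/2$ to each of $m,q$ in $1$-norm, and at most $\eta Z$ to $\gamma$. Thus $C_{h+1}$ has $\|m\|_1,\|q\|_1\le Z$ and $\|M^{-1}\|\le Z^2$, and
\begin{equation}\label{eq:reg}
|\val(C_{h+1})-H(\A)|\le\eta(Z+Z^4+Z^7)\le\eps\tau/8 .
\end{equation}

If $t$ has depth $j$, the only summands of $C_{j+1}$ involving nodes of $I_t$ are $E_t(\A\cap I_t)$ and the signatures of the children of $t$. So $C_j$ arises from $C_{j+1}$ in two steps: eliminate all these sets $I_t$, and then multiply each coordinate by a factor in $[e^{-\delta},1]$. By downward induction, $C_j$ satisfies
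\[
\|m\|_1,\|q\|_1\le Z,\qquad M_{vv}\le2Z,\qquad\|M^{-1}\|\le e^{(h+1-j)\delta}Z^2 .
\]
Since $(h+1)\delta\le1$, Proposition~\ref{prop:stable} applies at every level with $B=3Z^4$. Consequently, each $\val(C_j)+\tau$ is within a factor $e^{\eps/32}$ of $\val(C_{h+1})+\tau$.

Each signature is a summand of some $C_j$. Its coordinates $c,\kappa,m,q$ are therefore at most $2Z$, and its coordinate $\gamma$ is at most $\val(C_j)\le2Z^3$. If $|\A|\le k$, then $\val(C_{h+1})+\tau\le3H^\star$. Together with \eqref{eq:reg}, this gives
\[
|\widehat H(\A)-H(\A)|\le3(e^{\eps/32}-1)H^\star+\eps\tau/8\le\eps H^\star/2 .\qedhere
\]
\end{proof}

\begin{algorithm}[h]\caption{Rounded Circuit Targeting Algorithm}\label{alg:scheme}
\begin{algorithmic}
\REQUIRE graph $\G$, sets $\A^-$ and $\A^{(0)}$, budget $k$, accuracy $\eps$
\STATE compute the tree decomposition and $\bar q$
\FOR{each bag $t$, from the leaves upward}
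\FOR{each $S\subseteq I_t\setminus\A^{(0)}$ and each choice of one stored signature per child}
\STATE compute the resulting signature at $t$
\STATE give it the count $|S|$ plus the counts of the chosen signatures
\ENDFOR
\STATE store each distinct signature with its least count and a choice attaining it
\ENDFOR
\RETURN the set traced back from the largest root signature of count at most $k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[OTP over graphs of bounded treewidth]\label{thm:scheme}
Fix $w\ge1$. Let $\G$ be connected and undirected, with treewidth at most $w$ and weights in $[1/\omega,\omega]$. For all $\A^-\ne\emptyset$, $\A^{(0)}$, $k$ and $\eps\in(0,1)$, Algorithm~\ref{alg:scheme} returns a set $\A$ of at most $k$ targets with
\[
F_+(\A)-F_+(\emptyset)\ge(1-\eps)\bigl(F^\star-F_+(\emptyset)\bigr).
\]
In particular, $F_+(\A)\ge F^\star-2\eps$. Up to a factor depending only on $w$, the number of arithmetic operations is
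\[
N\bigl(\eps^{-1}\log(2N\omega)\bigr)^{O(w^2)}.
\]
For rational data, the bit complexity is polynomial in the input length and $1/\eps$.
\end{theorem}
\begin{proof}
The signature at $t$ depends only on $\A\cap I_t$ and on the signatures of the children. The sets $I_t$ are disjoint. By induction, the algorithm stores every attainable signature, together with the least number of targets in its part of the decomposition that attains it. Hence the output maximizes $\widehat H$ over sets of size at most $k$. Proposition~\ref{prop:sign} then gives $H(\A)\ge(1-\eps)H^\star$.

A signature has $O(w^2)$ coordinates. By Proposition~\ref{prop:sign}, each takes $O(\delta^{-1}\log(Z/\eps))$ values. Here $Z=O(N\omega)$ and $\delta^{-1}=O(\eps^{-1}\log^2Z)$. Each of the $O(N)$ bags has at most two children and at most $2^p$ choices of $S$. The vector $u^\emptyset$ takes $O(N)$ operations, by exact elimination along the decomposition and back substitution. This proves the operation count. For rational data, the grid values and the entries of $u^\emptyset$ have polynomial bit length, and each transition applies a bounded number of operations to them and to the input weights.
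\end{proof}

\section{OTP: Hardness on trees}\label{sec:hard}

In this section the graph is an unweighted tree, $\A^-=\R$ and $\A^{(0)}=\emptyset$. Then $\bar q=u^\emptyset=\one$ and $F_+=-1+2H/N$, with $H$ as in \eqref{eq:H}. Moreover,
\begin{equation}\label{eq:energy}
H(\A)=\min_y\Bigl\{y^\top(L+I)y+\sum_{v\in\A}(1-y_v)^2\Bigr\}.
\end{equation}
Indeed, the minimizer is $y=M_\A^{-1}\one_\A=\one-u^\A\in[0,1]^\R$, and the minimum is $|\A|-\one_\A^\top y=\one^\top y$. We will use one more fact, obtained by completing the square. If a quadratic function with positive definite matrix $M$ has minimizer $\bar y$, then adding $(1-y_v)^2$ raises its minimum by
\begin{equation}\label{eq:marginal}
\frac{(1-\bar y_v)^2}{1+(M^{-1})_{vv}} .
\end{equation}

\subsection{Encoding numbers by unweighted trees}
Suppose that a subtree without targets hangs from a node $v$. Minimizing \eqref{eq:energy} over its nodes replaces the subtree and its attaching edge by a term $gy_v^2$. We call $g$ its conductance. By the series and parallel laws, a leaf has conductance $1/2$. A star with $j$ leaves, attached by its center, has conductance $(j+2)/(j+4)$.

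\begin{proposition}[Prescribed conductances]\label{prop:gadget}
Let $\varpi_1,\dots,\varpi_P$ be the first $P$ primes greater than $3$, and let $\Sigma$ be their sum. Given a rational $x\ge\Sigma$, one can attach to a node at most $2x$ leaves and stars, each with at most $\Sigma$ nodes, whose total conductance lies in $[x-2^{-P},x]$. The construction takes time polynomial in $x$ and its bit length.
\end{proposition}
\begin{proof}
Let $\Pi=\prod_j\varpi_j\ge2^P$ and $x'=\lfloor x\Pi\rfloor/\Pi\ge\Sigma$. The number $(\varpi_j-2)\Pi/\varpi_j$ is invertible modulo $\varpi_j$. So we can choose $0\le n_j<\varpi_j$ with
\[
n_j(\varpi_j-2)\Pi/\varpi_j\equiv\lfloor x\Pi\rfloor\pmod{\varpi_j}.
\]
Attach $n_j$ stars with $\varpi_j-4$ leaves, for each $j$. Their total conductance $\sum_jn_j(\varpi_j-2)/\varpi_j$ is less than $\Sigma$. By the Chinese remainder theorem, it differs from $x'$ by an integer. Add pairs of leaves to reach $x'$. Each attached part contributes at least $1/2$, which bounds their number.
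\end{proof}

\subsection{The reduction}
An instance of \textsc{Sized Subset Sum} consists of positive integers $a_1,\dots,a_n,b$ and $k\le n$. It asks whether exactly $k$ of the $a_i$ sum to $b$. This problem is NP-complete. Under ETH it has no $n^{o(k)}$ algorithm, even for numbers of $O(k\log n)$ bits \cite{pw}.

\begin{theorem}[Hardness over trees with many opponent links]\label{thm:hard}
OTP is NP-hard on unweighted trees of radius at most four with $\A^-=\R$ and $\A^{(0)}=\emptyset$. Under ETH, it has no $N^{o(k)}$ algorithm on these instances.
\end{theorem}
\begin{proof}
We give a polynomial reduction from \textsc{Sized Subset Sum} that preserves $k$.

\emph{Parameters.} Let $U=\max\{b,a_1,\dots,a_n\}$. With $\Sigma$ as in Proposition~\ref{prop:gadget}, put $Q=100(n+\Sigma)$ and $\Delta=1/(4Q^8U^2)$. Take the least $P\ge1$ with $(2n+1)2^{-P}\le\Delta/2$. Since $\Sigma=O(P^3)$, we have $P=O(\log(2nU))$. Define
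\begin{gather*}
s_i=\frac{1+a_i/U}{Q^3},\qquad S=\frac{k+b/U}{Q^3},\qquad\xi=Q^{-4},\qquad\lambda=\frac1{1+Q^{-2}},\qquad K=\frac{\lambda S}\xi,\\
p_i=\frac{s_i}{1+s_i\xi},\qquad r_i=\frac1{\lambda(1+s_i\xi)^2}-1 .
\end{gather*}
As $0<s_i\xi\le2Q^{-7}$, we have
\[
\tfrac12Q^{-3}\le p_i\le2Q^{-3},\qquad\tfrac12Q^{-2}\le r_i\le Q^{-2},\qquad\tfrac12Q\le K\le(n+1)Q .
\]

\emph{The tree.} The \emph{core} consists of a center $o$ and $n$ paths $o,t_i,w_i$. Put
\[
\mu_{t_i}=\frac{r_i}{p_i},\qquad\mu_{w_i}=\frac{1+p_i}{r_i},\qquad\mu_o=K+\sum_{i=1}^np_i\mu_{w_i}.
\]
Then $\mu_{w_i}\in[Q^2,4Q^2]$, while $\mu_{t_i},\mu_o\in[Q/4,(n+2)Q]$. At each core node $v$, of degree $d_v$ in the core, apply Proposition~\ref{prop:gadget} with $x=\mu_v-1-d_v\ge\Sigma$. The resulting tree has size polynomial in $n$ and $\log U$, and all its nodes are within distance four of $o$.

\emph{Optimal sets use only the nodes $w_i$.} Suppose that $|\A|=k$ and that $\A$ contains some other node $v$. Put $\A'=\A\setminus\{v\}$. We have $(M_{\A'})_{vv}=\deg(v)+1\le2(n+2)Q\le Q^2/50$. By \eqref{eq:green} and \eqref{eq:marginal},
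\[
H(\A)-H(\A')\le(1+50Q^{-2})^{-1}.
\]
Since $|\A'|<n$, there is an $i$ such that the branch at $o$ containing $t_i$ avoids $\A'$. The conductance from $w_i$ to $\boxminus$, through its own link and its attached parts, is then at least $\mu_{w_i}-2\ge Q^2/2$. So both $(M_{\A'}^{-1})_{w_iw_i}$ and the $w_i$-coordinate of the minimizer for $\A'$ are at most $2Q^{-2}$. By \eqref{eq:marginal},
\[
H(\A'\cup\{w_i\})-H(\A')\ge1-6Q^{-2}>(1+50Q^{-2})^{-1}.
\]
Hence every optimal set has the form $\A_J=\{w_i:i\in J\}$ with $|J|=k$.

\emph{The value of $\A_J$.} Minimize \eqref{eq:energy} over the nodes outside the core. The result is
\begin{equation}\label{eq:core}
\sum_{v\text{ in the core}}\mu_vy_v^2-2\sum_{i=1}^n(y_oy_{t_i}+y_{t_i}y_{w_i})+\sum_{i\in J}(1-y_{w_i})^2,
\end{equation}
except that each $\mu_v$ is lowered by at most $2^{-P}$. Let $H^\circ(J)$ be the minimum of \eqref{eq:core} itself. The true minimizer has entries in $[0,1]$, so
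\begin{equation}\label{eq:close}
H^\circ(J)-\Delta/2\le H(\A_J)\le H^\circ(J).
\end{equation}

Fix $y_o=y$. Since $\mu_{t_i}\mu_{w_i}-1=1/p_i$, the matrix of the pair $(t_i,w_i)$, without the target term, has inverse
\[
\begin{pmatrix}\mu_{t_i}&-1\\-1&\mu_{w_i}\end{pmatrix}^{-1}=\begin{pmatrix}p_i\mu_{w_i}&p_i\\p_i&r_i\end{pmatrix}.
\]
The minimum over this pair is $-p_i\mu_{w_i}y^2$, attained with $y_{w_i}=p_iy$. If $i\in J$, then by \eqref{eq:marginal} the target term adds
\[
\frac{(1-p_iy)^2}{1+r_i}=\lambda\bigl(1-s_i(y-\xi)\bigr)^2 .
\]
Substituting $y=\xi+\zeta$ and using $K\xi=\lambda S$, we find
\[
H^\circ(J)=\min_\zeta\Bigl\{K(\xi+\zeta)^2+\lambda\sum_{i\in J}(1-s_i\zeta)^2\Bigr\}
=V-\frac{\lambda^2\bigl(S-\sum_{i\in J}s_i\bigr)^2}{K+\lambda\sum_{i\in J}s_i^2},
\]
where $V=K\xi^2+\lambda k$. Here $S-\sum_{i\in J}s_i=(b-\sum_{i\in J}a_i)/(Q^3U)$, the denominator is at most $Q^2$, and $\lambda^2\ge1/4$. So $H^\circ(J)=V$ if $\sum_{i\in J}a_i=b$, and $H^\circ(J)\le V-\Delta$ otherwise.

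By \eqref{eq:close}, the subset-sum instance has a solution if and only if $H^\star\ge V-\Delta/2$. This proves NP-hardness. For numbers of $O(k\log n)$ bits we have $N=n^{O(1)}$, which gives the statement under ETH.
\end{proof}

\section{Summary and concluding remarks}\label{sec:end}

We have extended the exact solution of the targeting problem on unweighted trees with one opponent link \cite{bini} from one target to every budget, in subexponential time. Against an arbitrary opponent, Theorems~\ref{thm:scheme} and~\ref{thm:hard} determine what polynomial time can achieve on trees and on graphs of bounded treewidth. The gain has a fully polynomial approximation scheme, and exact optimization is impossible unless $\mathrm P=\mathrm{NP}$.

These are worst-case results. The exponents in both algorithms are large, and we make no claim that they outperform the heuristics of \cite{bini} in practice. For a single target, the local search of \cite{bini} remains the faster method. We do not know whether the case covered by Theorem~\ref{thm:exact} can be solved in polynomial time, since the reduction of Theorem~\ref{thm:hard} uses many opponent links.

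\end{document}
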